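# Distance-Based Formation Control with Prescribed Performance for All Pairs of Agents on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funnel controllers for distance-based formations constrain the edges of a graph, whereas shape and collision avoidance concern all pairs of agents. We show that every desired configuration of $m$ distinct points in $\mathbb R^n$ admits a graph with $O(m)$ edges for which the largest relative error among all squared distances is at most a constant times the largest one along an edge. Both constants depend only on $n$. The estimate holds for errors of any size and needs no genericity assumption. Redundant edges are necessary: on cubic lattices with $n\ge2$, every minimally rigid graph loses a factor of order at least $\log m$. We then give a distributed model-free law for higher-order nonlinear agents that keeps all pairwise errors in a prescribed funnel. It requires an affinely spanning desired configuration, initial edge errors within a fixed fraction of the funnel, and a funnel below a configuration-dependent width, which is of order $1/\log^2m$ for lattices.

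## 1. Introduction

In formation control, a team of agents has to attain and hold a geometric shape while each member observes only a few others. The distance-based approach describes the shape by the lengths of the edges of a graph. Its main attraction is that the agents need no common orientation [18].

Funnel control [10] and prescribed performance control [3] allow the designer to specify time-varying error bounds for such systems. Results are available for trees [20] and for minimally and infinitesimally rigid formations of single integrators [15]. Schaa, Charitidou, Dimarogonas and Berger [19] recently treated both graph classes for unknown nonlinear agents of higher order that follow a virtual leader. They name collision avoidance as a topic for further work.

These guarantees concern adjacent agents. The designer, however, usually cares about the whole shape, and two agents can collide whether or not they are adjacent. Rigidity gives a local link between edge errors and the remaining errors, but the constant in that link depends on the framework and may grow with the team. It is therefore natural to ask whether funnels on a sparse graph can enforce a funnel for all pairs, with a loss that is independent of the size and geometry of the formation.

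Several results come close to this question. Sparse universally rigid frameworks [13] determine all distances when the edge lengths are exact. Quantitative estimates exist for a given framework [9] and for random geometric graphs [11], with constants that depend on the framework or its size. Geometric spanners [17] transfer upper bounds from edges to all pairs. A well-separated pair decomposition [4] with separation $s$ also transfers lower bounds, but it uses $O(s^nm)$ edges and leaves an additive error of order $1/s$. The resulting graph thus becomes denser as the funnel becomes narrower. The closest analogue known to us is Fefferman's theorem [7] that the least $C^k$ norm of an interpolant of $m$ data points is determined, up to a constant, by $O(m)$ subsets of bounded size. Extension problems for near-isometries of finite sets are studied in [5, 6].

We answer the question with three results.

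1. Every configuration of $m$ distinct points in $\mathbb R^n$ admits one graph with $O(m)$ edges that controls all pairs at every accuracy, up to a factor depending only on $n$ (Theorem 3.2). The factor we obtain is $2^{O(n^2)}$.
2. Minimally rigid graphs cannot do this for $n\ge2$. On cubic lattices they lose a factor $c\log m$, and so does every other differentiable family of outputs without redundancy (Theorem 3.4).
3. For affinely spanning configurations, sufficiently narrow funnels and suitable initial errors, a distributed model-free law on the sparse graph enforces the funnel for all pairs (Theorem 3.6). This excludes all collisions. If the virtual leader is placed at the desired centroid, it also gives a funnel bound on the centroid position.

The first proof combines the decomposition of [4] with a basis exchange in the spirit of barycentric spanners [2]. Its new ingredient is an exchange rule under which the coordinates of a vector have bounded total variation. The second proof adapts to strains an idea from Banach space theory, namely that spaces of smooth functions of several variables are far from $\ell_\infty$ [8, 14, 16]. The controller uses the recursive design of [3].

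Section 2 collects the tools and states the problem. Section 3 contains the three results, Section 4 gives examples, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_1$ for the sum norm, and $\|\cdot\|_\infty$ for the supremum norm. The unit vectors of $\mathbb R^n$ are $\mathbf e_k$, and those of $\mathbb R^V$ are $\delta_i$. Unless stated otherwise, $C$ denotes a positive constant that depends only on $n$ and may change from line to line.

## 2. Preliminaries and Problem Formulation

Let $V=\{1,\dots,m\}$ with $m\ge2$. A desired configuration $p=(p_i)_{i\in V}$ consists of distinct points in $\mathbb R^n$. Set $d_{ij}=\|p_i-p_j\|$ and $D(A)=\max_{i,j\in A}d_{ij}$ for $A\subseteq V$. Let $d_{\min}$ and $d_{\max}$ be the extreme values of $d_{ij}$ over $i\ne j$.

### 2.1. Funnel Control

We use the following standard observation.

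**Lemma 2.1.** *Let $e:[0,T)\to\mathbb R^n$ be locally absolutely continuous with $\|e(t)\|<\theta$, and let*
$$\dot e=-\frac{e}{\theta^2-\|e\|^2}+b$$
*for an essentially bounded function $b$. Then $\sup_t\|e(t)\|<\theta$.*

*Proof.* We have $\frac12\frac{d}{dt}\|e\|^2\le-\|e\|^2/(\theta^2-\|e\|^2)+\theta\|b\|_\infty$. This is negative once $\|e\|$ exceeds a fixed number smaller than $\theta$. ∎

### 2.2. Split Trees

The *split tree* of $p$ is a binary tree of subsets of $V$ with root $V$. A node with at least two elements is divided by bisecting a longest side of the smallest axis-parallel box containing its points. There are $2m-1$ nodes, and the leaves are the singletons.

The longest side of the box is at least halved within any $n$ generations. Hence every descending path $A_0\supset A_1\supset\cdots$ satisfies
$$\sum_{j\ge0}D(A_j)\le2n^{3/2}D(A_0).\tag{2.1}$$

The next result is due to Callahan and Kosaraju [4]; see also [17, Ch. 9].

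**Lemma 2.2.** *There is a family $\mathcal W$ of at most $Cm$ pairs of nodes of the split tree with the following property. For all $i\neq k$, some $\{A,A'\}\in\mathcal W$ satisfies $i\in A$, $k\in A'$ and $\max\{D(A),D(A')\}\le d_{ik}$.*

For every node $A$, choose a *core* $S_A\subseteq A$ whose points form a simplex of maximal volume in the affine hull of $\{p_i:i\in A\}$. Thus $|S_A|\le n+1$. For $i\in A$, let $\lambda_A(i)\in\mathbb R^V$ be the vector of barycentric coordinates of $p_i$ with respect to this simplex, extended by zero. By Cramer's rule and maximality, each coordinate has modulus at most one. Therefore
$$\|\lambda_A(i)\|_1\le n+1.\tag{2.2}$$

### 2.3. Frameworks and Relative Errors

For points $x=(x_i)_{i\in V}$ in any Euclidean space and an undirected graph $G=(V,\mathcal E)$, define
$$s_{ij}(x)=\frac{\|x_i-x_j\|^2}{d_{ij}^2}-1,\qquad \varepsilon_G(x)=\max_{\{i,j\}\in\mathcal E}|s_{ij}(x)|,\qquad \eta(x)=\max_{i\ne j}|s_{ij}(x)|.$$
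Clearly $\varepsilon_G\le\eta$. Recall that a minimally and infinitesimally rigid framework in $\mathbb R^n$ with $m\ge n+1$ has exactly $nm-n(n+1)/2$ edges [1, 19].

For $\mu\in\mathbb R^V$ write $x[\mu]=\sum_i\mu_ix_i$. If the entries of $\mu$ sum to zero, and likewise those of $\nu$, then expanding the squares gives
$$B(\mu,\nu):=\langle x[\mu],x[\nu]\rangle-\langle p[\mu],p[\nu]\rangle=-\frac12\sum_{i\ne j}\mu_i\nu_j\,d_{ij}^2\,s_{ij}(x).\tag{2.3}$$
In particular, $B(\mu,\nu)=\langle x[\mu],x[\nu]\rangle$ whenever $p[\mu]=0$.

The remainder of this subsection is needed only for the controller. For $\tau\in(0,1]$, call $p$ *$\tau$-thick* if the following holds. For every $i\in V$ and $\rho\in[d_{\min},d_{\max}]$, there are $j_1,\dots,j_n$ with $d_{ij_k}\le\rho/\tau$ such that the matrix $P_{i,\rho}$ with columns $p_{j_k}-p_i$ has smallest singular value at least $\tau\rho$.

Every configuration that affinely spans $\mathbb R^n$ is $\tau$-thick for some $\tau$. The lattice $\{0,\dots,N\}^n$ is $\tau$-thick with $\tau=1/(2\sqrt n)$, as one sees from axis-parallel steps of length $\min\{\lceil\rho\rceil,\lceil N/2\rceil\}$. The next lemma is a discrete form of John's estimate of rotation by strain [12].

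**Lemma 2.3.** *Let $p$ be $\tau$-thick. There is a constant*
$$\Gamma=C(n,\tau)\big(1+\log(d_{\max}/d_{\min})\big)\ge1$$
*such that every $x\in\mathbb R^{mn}$ admits an orthogonal matrix $Q$ with*
$$\|x_i-x_j-Q(p_i-p_j)\|\le\Gamma\,\eta(x)\,d_{ij}\qquad\text{for all }i,j\in V.\tag{2.4}$$

*Proof.* In this proof $C$ may depend on $\tau$. If $\eta=\eta(x)>1$, then (2.4) holds with $\Gamma=3$ and any $Q$. So let $\eta\le1$.

Fix $i$ and $\rho$. Let $X$ have columns $x_{j_k}-x_i$, and put $M=XP_{i,\rho}^{-1}$. By (2.3),
$$\|M^\top M-I\|\le C\eta,\qquad \|M^\top(x_j-x_i)-(p_j-p_i)\|\le C\eta\rho\quad\text{if }d_{ij}\le\rho/\tau.$$
An orthogonal polar factor $Q_{i,\rho}$ of $M$ satisfies $\|M-Q_{i,\rho}\|\le C\eta$. Hence
$$\|x_j-x_i-Q_{i,\rho}(p_j-p_i)\|\le C\eta\rho\qquad\text{if }d_{ij}\le\rho/\tau.\tag{2.5}$$

Applying (2.5) to the columns of $P_{i,\rho}$ gives $\|Q_{i,\rho}-Q_{i,\rho'}\|\le C\eta$ for $\rho\le\rho'\le\min\{2\rho,d_{\max}\}$. For $\rho=d_{\max}$, estimate (2.5) covers every $j$, so all $Q_{i,d_{\max}}$ are within $C\eta$ of $Q:=Q_{1,d_{\max}}$. Doubling $\rho$ repeatedly yields
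$$\|Q_{i,\rho}-Q\|\le C\eta\big(1+\log(d_{\max}/d_{\min})\big).$$
The claim follows from (2.5) with $\rho=d_{ij}$. ∎

### 2.4. Problem Formulation

One vertex $L\in V$ is a virtual leader. Its trajectory $x_L$ is continuously differentiable, and $x_L$ and $\dot x_L$ are bounded. The other vertices are agents with dynamics
$$x_i^{(r_i)}=f_i\big(w_i(t),x_i,\dots,x_i^{(r_i-1)}\big)+u_i,\qquad r_i\ge2.\tag{2.6}$$
The maps $f_i$ are locally Lipschitz, and the disturbances $w_i$ are measurable and bounded. Neither is known to the controller.

Let $\varphi\in C^1(\mathbb R_{\ge0},\mathbb R)$ be bounded, with bounded derivative and $\inf\varphi>0$. The objective is to choose a graph with $O(m)$ edges, and a feedback in which each agent observes only its neighbors, such that
$$|s_{ij}(x(t))|<\varphi(t)\qquad\text{for all }i\ne j\text{ and all }t\ge0.\tag{2.7}$$
If $\eta\le\kappa\,\varepsilon_G$, it suffices to keep the edge errors below $\varphi/\kappa$. The factor $\kappa$ measures the extra accuracy demanded on the edges, and it should not depend on $m$ or $p$.

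## 3. Main Results

### 3.1. Sparse Graphs That Control All Distances

We start with a rule for updating a basis. Put $\omega=5^n$ and $\Lambda=5^{(n+1)^2}$. An ordered basis $(b_1,\dots,b_n)$ of $\mathbb R^n$ *covers* the vector $g=\sum_lc_lb_l$ if
$$|c_l|\,\omega^l\le\omega^{n+1}\qquad\text{for all }l.$$
If $g$ is not covered, the *exchange with $g$* deletes a vector $b_k$ for which $|c_k|\omega^k$ is maximal, keeps the order of the others, and appends $g$ in the last position. The weights favor deleting recently inserted vectors. An exchange multiplies the modulus of the determinant by $|c_k|>1$.

Fix a vector $f$ and expand it in the bases before and after an exchange, giving an absent vector the coefficient zero. The *variation* of the exchange is the sum of the absolute changes in the coefficients of $b_1,\dots,b_n,g$.

**Lemma 3.1.** *Let $f$ be covered by an ordered basis. Along any sequence of exchanges starting from this basis, the coordinate vector of $f$ has sum norm at most $\Lambda$, and the variations add up to at most $\Lambda$.*

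*Proof.* Write $f=\sum_la_lb_l$ in the current basis, and set $\Phi=\sum_l(5\omega)^l|a_l|\ge\|a\|_1$. Initially,
$$\Phi\le\omega^{n+1}\sum_{l=1}^n5^l\le\Lambda.$$

Consider one exchange, and put $b_{n+1}=g$, $c_{n+1}=-1$ and $a_{n+1}=0$. The new coefficient of $b_l$ is $a_l-a_kc_l/c_k$. By the exchange rule, $|c_l/c_k|\le\omega^{k-l}$ for all $l\le n+1$. Thus the variation is at most $\omega^k|a_k|$.

Each $b_l$ with $l>k$ moves to position $l-1$. The new value $\Phi'$ therefore satisfies
$$\Phi'\le\Phi-(5\omega)^k|a_k|+|a_k|\Big(\sum_{l<k}\omega^{k-l}(5\omega)^l+\sum_{l=k+1}^{n+1}\omega^{k-l}(5\omega)^{l-1}\Big).$$
The first sum is at most $(5\omega)^k/4$. The second is at most $\omega^{k-1}5^{n+1}/4\le(5\omega)^k/4$. Hence $\Phi-\Phi'\ge\frac12(5\omega)^k|a_k|$, which is at least the variation. Both claims follow. ∎

We now construct the graph. A *probe* with endpoints $q\ne q'$ is a vector
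$$\pi=(\delta_q-\delta_{q'})/R^2\in\mathbb R^V,\qquad R>0.$$
It is *admissible* for a node $A$ if $R\ge D(A\cup\{q,q'\})$, and it is a *probe of $A$* if equality holds. The endpoints need not lie in $A$. A probe that is admissible for $A$ is admissible for all descendants of $A$.

Proceeding from the root downwards, we assign to each inner node $A$ an ordered list $\Pi_A$ of $n$ probes whose vectors $p[\pi]$ form a basis. Here we assume that $p$ affinely spans $\mathbb R^n$; otherwise we work in its affine hull. At the root, start from any $n$ probes of the root that give a basis. At any other inner node, start from the list of the parent. As long as there is a probe $\pi$ of $A$ for which $p[\pi]$ is not covered, perform the exchange with it.

The process stops, because there are finitely many candidates and the modulus of the determinant increases. The final list $\Pi_A$ consists of probes admissible for $A$, and it covers $p[\pi]$ for every probe $\pi$ of $A$. For leaves put $\Pi_A=\emptyset$.

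Let $\hat A$ denote the parent of $A$. The edge set $\mathcal E$ consists of the following pairs of distinct vertices:

- **(E1)** all pairs in $S_A\cup S_{\hat A}$, for every node $A$ other than the root;
- **(E2)** all pairs in $S_A\cup S_{A'}$, for every $\{A,A'\}\in\mathcal W$;
- **(E3)** all pairs formed by a vertex of $S_A$ and an endpoint of a probe in $\Pi_A$ or $\Pi_{\hat A}$, for every node $A$, where only $\Pi_A$ is used at the root.

**Theorem 3.2.** *For every $n$ there are constants $K_n$ and $\kappa_n$ with the following property. For any $m\ge2$ distinct points in $\mathbb R^n$, the graph $G$ constructed above has at most $K_nm$ edges, and*
$$\eta(x)\le\kappa_n\,\varepsilon_G(x)$$
*for all points $x_1,\dots,x_m$ in a Euclidean space of any dimension.*

*Proof.* Each node and each member of $\mathcal W$ contributes $O(n^2)$ edges, which gives the edge count. Fix $x$ and write $\varepsilon=\varepsilon_G(x)$ and $\eta=\eta(x)$. We will show that $\eta\le C\sqrt{\varepsilon\eta}$.

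For Steps 1 and 2, fix an inner node $A$ and a vertex $i\in A$. Let $A=A_0\supset\dots\supset A_J=\{i\}$ be the path in the split tree, and put
$$y_j=x[\lambda_{A_j}(i)].$$
This is the position of vertex $i$ predicted by affine interpolation from the core of $A_j$. Note that $y_J=x_i$.

*Step 1: We bound the prediction error.* The vector $\mu=\lambda_{A_{j+1}}(i)-\lambda_{A_j}(i)$ has zero sum and satisfies $p[\mu]=0$. Its support is a clique by (E1). From (2.2) and (2.3),
$$\|y_{j+1}-y_j\|^2=B(\mu,\mu)\le2(n+1)^2\varepsilon D(A_j)^2.$$
Summing with (2.1) gives
$$\|x_i-y_j\|\le C\sqrt\varepsilon\,D(A_j).\tag{3.1}$$

*Step 2: We show that every probe $\pi$ of $A$ satisfies*
$$|\langle x_i-y_0,x[\pi]\rangle|\le C\sqrt{\varepsilon\eta}.\tag{3.2}$$
The difficulty is to obtain a constant that does not depend on the depth $J$.

*Step 2a: We decompose the left-hand side.* For $0\le j<J$, let $\pi^j=\sum_\chi a^j_\chi\,\chi$ be the combination of the probes $\chi\in\Pi_{A_j}$ with $p[\pi^j]=p[\pi]$. Set $a^j_\chi=0$ for all other probes. Further, let $\pi^{-1}=\pi$, with coefficient vector $a^{-1}$ equal to one at $\pi$ and zero elsewhere.

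The list $\Pi_{A_0}$ covers $p[\pi]$, and the later lists arise from it by exchanges. Lemma 3.1 therefore gives
$$\|a^j\|_1\le\Lambda,\qquad\sum_{j=0}^{J-1}\|a^j-a^{j-1}\|_1\le3\Lambda.\tag{3.3}$$
Since $\pi-\pi^j=\sum_{l=0}^j(\pi^{l-1}-\pi^l)$, we obtain
$$\langle x_i-y_0,x[\pi]\rangle=\sum_{j=0}^{J-1}\langle y_{j+1}-y_j,x[\pi^j]\rangle+\sum_{j=0}^{J-1}\langle x_i-y_j,x[\pi^{j-1}-\pi^j]\rangle.\tag{3.4}$$

*Step 2b: We estimate the first sum in (3.4).* For a probe $\chi$ occurring in one of the lists, let $l$ be the first index with $\chi\in\Pi_{A_l}$. Define
$$g_\chi(j)=\langle y_j-y_l,x[\chi]\rangle=B\big(\lambda_{A_j}(i)-\lambda_{A_l}(i),\chi\big).$$
Suppose that $\chi\in\Pi_{A_j}$, or that $j\ge1$ and $\chi\in\Pi_{A_{j-1}}$. Then $j\ge l$, and (E3) joins both $S_{A_j}$ and $S_{A_l}$ to the endpoints of $\chi$. Since $\chi$ is admissible for $A_l$, the desired lengths of these edges are at most its parameter $R$. Hence (2.3) yields $|g_\chi(j)|\le2(n+1)\varepsilon$.

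By summation by parts, the first sum in (3.4) equals
$$\sum_\chi\Big(a_\chi^{J-1}g_\chi(J)-a_\chi^0g_\chi(0)+\sum_{j=1}^{J-1}(a_\chi^{j-1}-a_\chi^j)\,g_\chi(j)\Big).$$
Every value of $g_\chi$ with a nonzero coefficient is of the kind just estimated. By (3.3), the modulus of this expression is at most $C\varepsilon\le C\sqrt{\varepsilon\eta}$.

*Step 2c: We estimate the second sum in (3.4).* Let $j<J$, and let $\chi,\chi'$ be admissible for $A_j$ with parameters $R,R'$. The desired distances between their endpoints are at most $R+R'$. Since $R,R'\ge D(A_j)$, identity (2.3) gives
$$|B(\chi,\chi')|\le\frac{2\eta(R+R')^2}{R^2R'^2}\le\frac{8\eta}{D(A_j)^2}.$$
The vector $\nu=\pi^{j-1}-\pi^j$ is a combination of such probes, and $p[\nu]=0$. Consequently,
$$\|x[\nu]\|=B(\nu,\nu)^{1/2}\le\frac{\sqrt{8\eta}}{D(A_j)}\,\|a^{j-1}-a^j\|_1.$$
The factor $D(A_j)$ cancels against the one in (3.1). By (3.3), the second sum has modulus at most $C\sqrt{\varepsilon\eta}$. This proves (3.2).

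*Step 3: We estimate an arbitrary pair.* Let $i\ne k$ and $d=d_{ik}$, and choose $\{A,A'\}\in\mathcal W$ as in Lemma 2.2. Then $D(A\cup A')\le3d$. Put
$$y=x[\lambda_A(i)],\qquad y'=x[\lambda_{A'}(k)],\qquad z=(x_i-y)-(x_k-y').$$
Applying (2.3) to $\mu=\nu=\lambda_A(i)-\lambda_{A'}(k)$ and using (E2), we find
$$\big|\|y-y'\|^2-d^2\big|\le C\varepsilon d^2.$$
By (3.1), $\|z\|^2\le C\varepsilon d^2$.

If $A$ is a leaf, then $x_i=y$. Otherwise $(\delta_i-\delta_k)/D(A\cup\{k\})^2$ is a probe of $A$, and (3.2) applies to it. The same holds for $A'$, so
$$|\langle z,x_i-x_k\rangle|\le C\sqrt{\varepsilon\eta}\,d^2.$$
Finally, $y-y'=x_i-x_k-z$ implies
$$\|x_i-x_k\|^2=\|y-y'\|^2+2\langle z,x_i-x_k\rangle-\|z\|^2.$$
Thus $|s_{ik}(x)|\le C\sqrt{\varepsilon\eta}$. Maximizing over all pairs gives $\eta\le C\sqrt{\varepsilon\eta}$, and hence $\eta\le C^2\varepsilon$. ∎

**Remark 3.3.** The last constant $C$ is at most $\Lambda$ times a polynomial in $n$, so $\kappa_n=2^{O(n^2)}$. The case $\varepsilon_G(x)=0$ shows that $(G,p)$ is universally rigid.

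Linearization at $p$ and duality also give a statement about trusses. Measure the material of a truss by the sum of length times absolute force over its bars. Then any load carried by a truss on the points $p_i$ can be carried on $G$ with at most $\kappa_n$ times as much material.

### 3.2. Minimally Rigid Frameworks

The rigid formations in [15, 19] have no redundant edges. We show that this restriction rules out a factor independent of $m$. The same is true if distances are replaced by angles, areas or other outputs, as long as their number equals the number of degrees of freedom of the shape.

**Theorem 3.4.** *Let $n\ge2$, and let $p$ consist of the $m=(N+1)^n$ points of $P=\{0,\dots,N\}^n$, where $N\ge1$. Put $q=nm-n(n+1)/2$. Let $h$ be a map into $\mathbb R^q$ that is differentiable at $p$ and satisfies*
$$\|h(x)\|_\infty\le\eta(x)\le\kappa\|h(x)\|_\infty$$
*on a neighborhood of $p$ in $\mathbb R^{mn}$. Then $\kappa\ge c_n\log m$, where $c_n>0$ depends only on $n$.*

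*In particular, if $G$ has at most $q$ edges and $\eta\le\kappa\,\varepsilon_G$ near $p$, then $\kappa\ge c_n\log m$.*

*Proof.* The last assertion follows by taking for $h$ the vector of edge errors, padded with zeros. Since $\kappa\ge1$, we may assume $N\ge6$.

*Step 1: We linearize.* For $v:P\to\mathbb R^n$ and a pair $e=\{a,b\}\subseteq P$, define the strain and its maximum by
$$\sigma_e(v)=\frac{\langle v(a)-v(b),a-b\rangle}{\|a-b\|^2},\qquad|v|_*=\max_e|\sigma_e(v)|.$$
Let $H=\frac12h'(p)$. Inserting $x=p+tv$ and letting $t\to0$ gives
$$\|Hv\|_\infty\le|v|_*\le\kappa\|Hv\|_\infty.\tag{3.5}$$

To remove rigid motions, let $X$ be the space of all $v$ with $v(0)=0$ and $\langle v(N\mathbf e_k),\mathbf e_l\rangle=\langle v(N\mathbf e_l),\mathbf e_k\rangle$ for all $k,l$. Its dimension is $q$. For $v\in X$, the quantity
$$\langle v(z),z'\rangle+\langle v(z'),z\rangle=\langle v(z),z\rangle+\langle v(z'),z'\rangle-\langle v(z)-v(z'),z-z'\rangle$$
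has modulus at most $3nN^2|v|_*$. Apply this first with $z=N\mathbf e_k$ and $z'=N\mathbf e_l$, and then with arbitrary $z$ and $z'=N\mathbf e_l$. It follows that
$$\|v(z)\|\le CN|v|_*\qquad(v\in X,\ z\in P).\tag{3.6}$$
Hence $H:X\to\mathbb R^q$ is injective, and by counting dimensions it is bijective.

*Step 2: We reconstruct displacements from strains.* By (3.5) and the Hahn–Banach theorem, there are vectors $\gamma_e\in\mathbb R^q$ such that $Hv=\sum_e\sigma_e(v)\gamma_e$ and $\sum_e|\gamma_{e,k}|\le1$ for every coordinate $k$. Let $g_e\in X$ solve $Hg_e=\gamma_e$. This is the step that uses the absence of redundancy. Then
$$v=\sum_e\sigma_e(v)\,g_e\qquad(v\in X).\tag{3.7}$$
For any choice of signs, $g=\sum_e\pm g_e$ satisfies $\|Hg\|_\infty\le1$, and so $|g|_*\le\kappa$. Choosing the signs suitably and using (3.6), we obtain
$$\sum_e|\sigma_{e'}(g_e)|\le\kappa,\qquad\sum_e\|g_e(z)\|\le CN\kappa\tag{3.8}$$
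for every pair $e'$ and every $z\in P$.

*Step 3: We prove a Hardy inequality for strains.* Let $Z=P\cap[N/3,2N/3]^n$ and $\mathcal N=\{\mathbf e_1,\dots,\mathbf e_n,\mathbf e_1+\dots+\mathbf e_n\}$. Let $F$ be the set of pairs $\{z,z+\nu\}\subseteq P$ with $\nu\in\mathcal N$. We claim that, for all $a\in P$ and $g:P\to\mathbb R^n$,
$$\sum_{z\in Z}\frac{\|g(z)\|}{1+\|z-a\|}\le C\Big(\sum_{e'\in F}|\sigma_{e'}(g)|+\frac1N\sum_{z\in P}\|g(z)\|\Big).\tag{3.9}$$

For $\nu\in\mathcal N$, let $Z_\nu$ consist of the $z\in Z$ with $\operatorname{dist}(z-a,\mathbb R\nu)\ge\|z-a\|/3$. Since $n\ge2$, the lines $\mathbb R\nu$ meet at angles of at least $\pi/4$. As $\sin(\pi/8)>1/3$, each $z\in Z$ lies in at least $n$ of the sets $Z_\nu$. Any $n$ vectors of $\mathcal N$ form a basis, so
$$\|g(z)\|\le C\sum_{\nu:\,z\in Z_\nu}|\langle g(z),\nu\rangle|.$$

Consider a lattice line $\ell=(z_0+\mathbb Z\nu)\cap P$ with $z_0\in Z$. It contains at least $N/3$ points. Therefore
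$$\max_{z\in\ell}|\langle g(z),\nu\rangle|\le n\sum_{e'\in F,\ e'\subseteq\ell}|\sigma_{e'}(g)|+\frac{3\sqrt n}{N}\sum_{z\in\ell}\|g(z)\|.$$
Let $t$ be the distance from $a$ to $z_0+\mathbb R\nu$. The points of $\ell\cap Z_\nu$ satisfy $t\le\|z-a\|\le3t$. There are at most $6t+1$ of them, so their weights $1/(1+\|z-a\|)$ add up to at most $6$. Summing over the lines and the directions proves (3.9).

*Step 4: We test (3.7) with logarithmic bumps.* For $z\in Z$, define
$$v_z(y)=\max\Big\{0,\ \log\frac{N}{3(1+\|y-z\|)}\Big\}\,\mathbf e_1.$$
This field vanishes at the corners of $P$, so it belongs to $X$. Moreover, $\|v_z(z)\|=\log(N/3)$ and
$$|\sigma_{\{a,b\}}(v_z)|\le\frac1{1+\|z-a\|}+\frac1{1+\|z-b\|}.$$
Evaluate (3.7) for $v_z$ at the point $z$, and sum over $z\in Z$. Using (3.9) and then (3.8), we get
$$|Z|\log\frac N3\le C\sum_e\Big(\sum_{e'\in F}|\sigma_{e'}(g_e)|+\frac1N\sum_{z\in P}\|g_e(z)\|\Big)\le Cm\kappa.$$
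Since $|Z|\ge6^{-n}m$, the theorem follows. ∎

**Remark 3.5.** For general linear outputs, the order $\log m$ in (3.5) is sharp. Let $N=2^J$, and let $I_jv$ be the piecewise affine interpolant of $v$ on the Freudenthal triangulation of mesh $2^j$. Every vertex $z$ that first appears at mesh $2^{j-1}$ is the midpoint of an edge $\{a,b\}$ at mesh $2^j$. Take as outputs the components of
$$2^{-j}\big(v(z)-\tfrac12v(a)-\tfrac12v(b)\big),$$
together with the strains of a minimally and infinitesimally rigid framework on the corners of $P$.

These are $q$ outputs, and they vanish on infinitesimal rigid motions. By (3.6) applied in each cell, they are bounded by $C|v|_*$. Conversely, they bound $|I_Jv|_*$ and each of the $J$ terms $|I_{j-1}v-I_jv|_*$ up to a constant. After rescaling, (3.5) holds with $\kappa=O(J+1)$.

### 3.3. Control of All Pairwise Distances

The graph of Theorem 3.2 generally has redundant edges, so its rigidity matrix need not have full row rank. The analysis below replaces that property by a single direction that moves all nearly critical edges away from the funnel boundary.

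Given $G$ and $\kappa\ge1$, define for $\{i,j\}\in\mathcal E$ and $i\ne L$
$$z_{ij}=\frac{\kappa\,s_{ij}(x)}{\varphi(t)},\qquad \xi_i=-\frac{2\kappa}{\varphi(t)}\sum_{j:\{i,j\}\in\mathcal E}\frac{z_{ij}}{1-z_{ij}^2}\,\frac{x_i-x_j}{d_{ij}^2}.$$
Put $\alpha_{i,1}=\xi_i$. With constants $\theta_{i,k}>0$, the control law is
$$e_{i,k}=x_i^{(k)}-\alpha_{i,k},\qquad\alpha_{i,k+1}=\frac{-e_{i,k}}{\theta_{i,k}^2-\|e_{i,k}\|^2}\quad(1\le k<r_i),\qquad u_i=\alpha_{i,r_i}.\tag{3.10}$$
Agent $i$ needs the relative positions of its neighbors and its own derivatives $\dot x_i,\dots,x_i^{(r_i-1)}$. It may express these in any fixed orthonormal frame.

**Theorem 3.6.** *Consider the system (2.6) with a $\tau$-thick desired configuration, and let $\Gamma$ be as in Lemma 2.3. Suppose that*
$$\eta(x)\le\kappa\,\varepsilon_G(x)\qquad\text{for all }x\in\mathbb R^{mn}\text{ with }\eta(x)<\|\varphi\|_\infty,\tag{3.11}$$
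*which holds with $\kappa=\kappa_n$ for the graph of Theorem 3.2. Assume further that*

1. *$\|\varphi\|_\infty\le1/(2\kappa\Gamma^2)$,*
2. *$\kappa\,\varepsilon_G(x(0))<\varphi(0)$ and $\eta(x(0))<\varphi(0)$,*
3. *$\|e_{i,k}(0)\|<\theta_{i,k}$ for all $i\ne L$ and $1\le k<r_i$.*

*Then the closed loop (2.6), (3.10) has a unique solution on $\mathbb R_{\ge0}$, and the following statements hold.*

*a) The signals $x_i,\dots,x_i^{(r_i-1)}$ and $u_i$ are bounded for every $i\ne L$.*

*b) The objective (2.7) is met. In particular, $\|x_i(t)-x_j(t)\|>d_{ij}/\sqrt2$ for all $i\ne j$ and $t\ge0$.*

*c) If $p_L$ is the centroid of the other points $p_i$, then the centroid $x_c$ of the agents satisfies $\|x_c(t)-x_L(t)\|\le\Gamma d_{\max}\varphi(t)$ for all $t\ge0$.*

*Proof.* In this proof, $c$ denotes constants that may depend on all the data but not on time.

*Step 1: We obtain a maximal solution.* Let $\mathcal D$ be the relatively open set of times and states on which $\eta(x)<\varphi(t)$, all $|z_{ij}|<1$ and all $\|e_{i,k}\|<\theta_{i,k}$. It contains the initial point. On $\mathcal D$, the closed-loop vector field is locally bounded, measurable in $t$ and locally Lipschitz in the state. By [21, §10, Thm. XX], there is a unique maximal solution on an interval $[0,T)$. If $T<\infty$, its graph lies in no compact subset of $\mathcal D$. The positions are bounded on $[0,T)$, since $x_L$ is bounded and $\eta<\varphi$.

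*Step 2: We show that $\xi=(\xi_i)_{i\ne L}$ is large near the funnel boundary.* Fix $t\in[0,T)$, take $Q$ from Lemma 2.3, and put
$$v_i=x_i-x_L-Q(p_i-p_L).$$
Then $v_L=0$ and $\|v_i\|\le\Gamma d_{\max}\varphi(t)$. Since $\|(x_i-x_j)-(v_i-v_j)\|=d_{ij}$, we have
$$\frac{2\kappa}{\varphi\,d_{ij}^2}\langle x_i-x_j,v_i-v_j\rangle=z_{ij}+b_{ij},\qquad 0\le b_{ij}:=\frac{\kappa\|v_i-v_j\|^2}{\varphi\,d_{ij}^2}\le\kappa\Gamma^2\varphi\le\frac12.$$
Write $\Sigma=\sum_{\mathcal E}(1-z_{ij}^2)^{-1}$. It follows that
$$-\sum_{i\ne L}\langle\xi_i,v_i\rangle=\sum_{\mathcal E}\frac{z_{ij}(z_{ij}+b_{ij})}{1-z_{ij}^2}\ge\sum_{\mathcal E}\frac{z_{ij}^2-\frac12}{1-z_{ij}^2}=\frac\Sigma2-|\mathcal E|.$$
Therefore
$$\Sigma\le c\,(1+\|\xi\|).\tag{3.12}$$

*Step 3: We bound the edge errors away from the boundary.* Let
$$W=-\frac12\sum_{\mathcal E}\log(1-z_{ij}^2).$$
Then $\xi_i=-\nabla_{x_i}W$, $0\le W\le\Sigma$ and $|\partial_tW|\le c\Sigma$. Since $W$ is invariant under translations and $\dot x_i=\xi_i+e_{i,1}$, estimate (3.12) gives
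$$\dot W=\partial_tW-\sum_{i\ne L}\langle\xi_i,\ \xi_i+e_{i,1}-\dot x_L\rangle\le-\|\xi\|^2+c\,(1+\|\xi\|).$$
By (3.12) again, the right-hand side is negative whenever $W$ exceeds a fixed constant. Thus $W$ is bounded, and there is $\zeta<1$ with $|z_{ij}|\le\zeta$ on $[0,T)$. Now (3.11) yields
$$\eta(x(t))\le\zeta\,\varphi(t)\qquad\text{on }[0,T).\tag{3.13}$$
Moreover, $\xi$ is bounded. Hence all velocities are bounded, and by the chain rule so is $\dot\xi$.

*Step 4: We bound the remaining signals.* Fix $i\ne L$ and $1\le k<r_i$. Suppose that $x_i,\dots,x_i^{(k)}$ and $\dot\alpha_{i,k}$ are bounded, which holds for $k=1$ by Step 3. We have $\dot e_{i,k}=\alpha_{i,k+1}+b$, where
$$b=e_{i,k+1}-\dot\alpha_{i,k}\quad\text{if }k<r_i-1,\qquad b=f_i-\dot\alpha_{i,k}\quad\text{if }k=r_i-1.$$
In both cases $b$ is bounded, so Lemma 2.1 gives $\sup\|e_{i,k}\|<\theta_{i,k}$. Consequently $\alpha_{i,k+1}$, $\dot e_{i,k}$, $\dot\alpha_{i,k+1}$ and $x_i^{(k+1)}$ are bounded. Induction on $k$ proves a) on $[0,T)$.

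*Step 5: We conclude.* If $T$ were finite, Steps 3 and 4 would confine the graph of the solution to a compact subset of $\mathcal D$. Hence $T=\infty$. Statement b) follows from (3.13) and $\varphi\le\frac12$. Under the assumption in c), the vector $x_c-x_L$ is the mean of the $v_i$ over $i\ne L$, so c) follows from Step 2. ∎

**Remark 3.7.** Each agent can meet assumption 3 by choosing $\theta_{i,1},\theta_{i,2},\dots$ successively from its initial measurements. For the graph of Theorem 3.2, the first inequality in assumption 2 implies the second. For cubic lattices with this graph, assumption 1 permits widths of order $1/\log^2m$. The bounds in a) may depend on $m$.

## 4. Examples

The following examples are worked out analytically. The first shows that special configurations allow short edges and a small factor. The other two show limits on how far Theorem 3.2 can be strengthened.

**Example 4.1 (planar lattice).** On $\{0,\dots,N\}^2$, join the points that differ by $\mathbf e_1$, $\mathbf e_2$ or $\mathbf e_1+\mathbf e_2$. This graph has fewer than $3m$ edges and maximal degree at most six.

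Given $x\in\mathbb R^{2m}$, let $Y$ be its piecewise affine interpolant. On each triangle, the matrix $\nabla Y^\top\nabla Y-I$ has diagonal entries bounded by $\varepsilon_G$ and off-diagonal entries bounded by $2\varepsilon_G$. Its norm is therefore at most $3\varepsilon_G$. By (2.4), we also have $\|\nabla Y-Q\|^2\le2\Gamma^2\eta^2$.

Let $\nu$ be the unit vector from $p_j$ to $p_i$. Then $(x_i-x_j)/d_{ij}$ is the mean of $\nabla Y\nu$ along the segment between these points. The squared norm of a mean equals the mean squared norm minus the variance, and here the variance is at most $2\Gamma^2\eta^2$. Thus
$$\eta\le3\varepsilon_G+2\Gamma^2\eta^2.$$
Hence $\eta\le4\varepsilon_G$ whenever $\eta\le1/(8\Gamma^2)$, and Theorem 3.6 applies with $\kappa=4$. By Theorem 3.4, every graph with $2m-3$ edges on the same points requires $\kappa\ge c_2\log m$.

**Example 4.2 (large degrees can be necessary).** In the plane, place $m-1$ points on a line and one point off it. Suppose a point on the line is not adjacent to the exceptional point, and move it perpendicular to the line. No edge length changes to first order, but its distance to the exceptional point does. A finite factor therefore forces a vertex of degree $m-1$.

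**Example 4.3 (the factor cannot approach one).** Let $m$ be even. Place $m/2$ points on each of the segments $\{0\}\times[0,\delta]$ and $\{1\}\times[0,\delta]$. Suppose that a point $a$ on the first segment is not adjacent to a point $b$ on the second.

Assign horizontal velocities $-2$ to $a$, $0$ to the rest of the first segment, $1$ to $b$, and $-1$ to the rest of the second. Every edge has strain of modulus at most one, while $\{a,b\}$ has strain at least $3/(1+\delta^2)$. For any $\kappa<3$ and sufficiently small $\delta$, the estimate $\eta\le\kappa\,\varepsilon_G$ thus requires at least $m^2/4$ edges.

## 5. Conclusion

In fixed dimension, linearly many distance constraints control all pairwise distances of any formation up to a uniform factor. For $n\ge2$, minimally rigid graphs do not have this property. For spanning configurations, sufficiently narrow funnels and suitable initial errors, a distributed model-free law turns the geometric estimate into prescribed performance and collision avoidance for all pairs.

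Several questions remain open. The constant $\kappa_n$ obtained here is far too large for direct use in design, and its true size is unknown. We do not know whether minimally rigid graphs attain the order $\log m$ on lattices, or how few redundant edges suffice for a bounded factor. Finally, Theorem 3.2 is global while Theorem 3.6 is local, so reaching the formation from large initial errors requires further work.
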